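# What Bayesian Semiparametric Regression Estimates When the Moment Restriction Is False

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian estimation of the model $\mathbb E[y|x]=h(x,\theta)$ with flexible, covariate dependent, mean zero error densities when no $\theta$ satisfies the restriction. Every $\theta$ is then at Kullback–Leibler distance zero from the truth, so the usual theory of pseudo-true values is silent. For bounded covariates and infinitely smooth true densities with exponential tails, we show that the posterior still concentrates and that the tails of the prior determine its limit. Under a kernel stick-breaking prior with a Weibull-type random bound on the $r$-th error moment, the limit is the best $L^q$ approximation of the regression function, where $1/r+1/q=1$. A variance bound thus selects the unweighted least squares projection, whatever the heteroscedasticity. In linear models this remains true for misspecification of order $n^{-\beta}$ with $\beta<1/2$. With a finite-valued endogenous regressor the same bound selects the two stage least squares estimand. Under Gaussian process weights and light-tailed component means, and for misspecification that is moderate relative to the noise, the limit minimizes a nonconvex criterion and can reverse the sign of the least squares slope. Under both priors the fitted distribution of the data converges weakly to the true one.

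**Keywords:** Bayesian semiparametrics, conditional moment restrictions, misspecification, pseudo-true values, posterior large deviations

**JEL Classification:** C11, C14

## 1 Introduction

A parametric regression function is usually an approximation. Least squares keeps its meaning in that case, since it estimates the best mean square approximation of the true regression function (White (1980)). Before replacing least squares by a more efficient procedure, one should know what the replacement estimates when the approximation is not exact. This paper answers that question for Bayesian models that impose a conditional moment restriction on a flexible error distribution.

Pelenis (2012) constructs such a model from covariate dependent mixtures of experts, each expert being a mixture of two normals with overall mean zero. He proves posterior consistency when the restriction is true and the prior bounds the conditional error variance by a large constant. He also argues that learning the error distribution should improve efficiency under heteroscedasticity. Later work has taken other routes. Norets (2015) uses a normal likelihood with a nonparametric variance, and Chib et al. (2022) use an exponentially tilted empirical likelihood. Walker (2026) and Kankanala (2025) start from a minimum distance criterion. We know of no earlier determination of the posterior limit under a false restriction when the prior sits on the restricted nonparametric model itself.

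The standard theory says that a misspecified posterior concentrates on the minimizers of the Kullback–Leibler (KL) distance (Berk (1966), Kleijn and van der Vaart (2006)). Here it gives no information about $\theta$. Suppose that the true conditional mean exceeds $h(x,\theta)$ by $\Delta$. Adding mass $w$ at $-\Delta/w$ to the true error distribution restores a zero mean, at a KL cost of at most $w$. Since $w$ can be arbitrarily small, every $\theta$ is a minimizer. The posterior must therefore be governed by terms of smaller order than the sample size. These terms measure how hard the prior makes it to hide an outlier, and we compute them for two families of priors.

The first is the kernel stick-breaking prior of Pelenis (2012), with a bound $L^r$ on the conditional $r$-th absolute moment of the error. The bound forces $w$ to be at least about $(|\Delta|/L)^q$, where $q$ is the exponent conjugate to $r$. Theorem 1 shows that, when $L$ has a Weibull-type hyperprior, the posterior concentrates on the best $L^q$ approximation of the regression function. For large fixed $L$ it concentrates nearby.

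With a variance bound the limit is the ordinary least squares projection. The error distribution drops out, although it is being estimated consistently. Theorem 2 shows that in linear models this already happens for misspecification of order $n^{-\beta}$, for any $\beta<1/2$. Theorem 4 shows that with a finite-valued endogenous regressor the limit is the two stage least squares estimand.

The second family has no moment bound. It draws the component means from a light-tailed distribution, such as the normal distribution that Pelenis (2012) uses for computation, and it has Gaussian process weights. Theorem 3 shows that, under moderate misspecification, the posterior concentrates on the minimizers of
$$(\mathbb E\Delta^+)^\gamma+(\mathbb E\Delta^-)^\gamma,$$
where $\gamma=2/3$ for normal means. The two families use the same experts, and both are consistent when the restriction is true. We give a regression in which their limiting slopes have opposite signs.

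Several ingredients have antecedents. The sensitivity of a mean to small distant masses is the basis of Bahadur and Savage (1956). Related effects appear in misspecified empirical likelihood (Schennach (2007), Ghosh and Chaudhuri (2019)). KL projections under moment bounds are studied by Agrawal et al. (2020), and the test function in Lemma 1 is of the kind used there and by Catoni (2012). The linear case of Lemma 2 follows the deconvolution idea of Kruijer et al. (2010). Lemma 3 is a smooth version of the two-point decomposition in Lemma 1 of Pelenis (2012).

All results assume bounded covariates and a smooth true density with exponential tails. They describe the posterior on a logarithmic scale, and do not give a limit distribution or the coverage of credible sets.

Section 2 describes the model and the priors, Section 3 states the results, and Section 4 works out two examples. The proofs are in the Appendix.

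## 2 Restricted Moment Model

We observe $n$ independent draws $(y_i,x_i)$. The covariates have an arbitrary distribution $P_X$ on $\mathcal X=[0,1]^d$. The response has conditional density $f_0(y|x)$ and conditional mean $m(x)$. The fitted model is
$$p(y|x,\theta,f)=f(y-h(x,\theta)\,|\,x),\qquad \int\epsilon f(\epsilon|x)\,d\epsilon=0\quad\text{for all }x\in\mathcal X .$$
The specification error at $\theta$ is $\Delta_\theta(x)=m(x)-h(x,\theta)$. Its positive and negative parts are $\Delta_\theta^+$ and $\Delta^-_\theta$. Let $\mathcal X^+=[-1,2]^d$.

**Assumption 1.**

1. $f_0$ is defined, positive and infinitely differentiable on $\mathbb R\times\mathcal X^+$. The function $\log f_0$ and each of its partial derivatives are bounded by polynomials in $|y|$, and $f_0(y|x)\le Ce^{-|y|/C}$.
2. $\Theta$ is compact and convex with nonempty interior, and $\theta$ has a positive continuous prior density on $\Theta$.
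3. $h$ is bounded, infinitely differentiable in $x\in\mathcal X^+$, and Lipschitz in $\theta$ uniformly in $x$.

Part 1 covers finite mixtures of normals whose means, positive variances and positive weights are smooth functions of $x$.

Let $\phi(\cdot;\mu,\sigma^2)$ denote the normal density. The error density is a mixture
$$f(\epsilon|x)=\sum_{j\ge1}p_j(x)f_2(\epsilon;\xi_j)$$
of *experts*
$$f_2(\epsilon;\xi)=\pi\phi(\epsilon;\mu_1,\sigma_1^2)+(1-\pi)\phi(\epsilon;\mu_2,\sigma_2^2),\qquad \pi\mu_1+(1-\pi)\mu_2=0 .$$
Under the prior the $\xi_j$ are i.i.d., $\pi$ has a Beta distribution, and $\sigma_1^{-2}$ and $\sigma_2^{-2}$ have Gamma distributions. All variables are a priori independent unless stated otherwise.

For a prior $\Pi$ and a set $B\subset\Theta$, put
$$\Lambda_n=\prod_{i=1}^n\frac{p(y_i|x_i,\theta,f)}{f_0(y_i|x_i)},\qquad Z_n(B)=\int_{\{\theta\in B\}}\Lambda_n\,d\Pi .$$
The posterior probability of $B$ is $Z_n(B)/Z_n(\Theta)$. The posterior *concentrates* on a set if the posterior probability of each of its open neighborhoods tends to one in probability. Open sets are relative to $\Theta$.

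We say that a density has *tail $(a,c_0)$*, with $a,c_0>0$, if it is positive and continuous on its domain and minus its logarithm at $u$ is asymptotic to $c_0|u|^a$ as $|u|\to\infty$. Set $C_q=\inf_{\ell>0}(\ell^{-q}+c_0\ell^a)$. By scaling,
$$\inf_{\ell>0}\,(v\ell^{-q}+c_0\ell^a)=C_q\,v^{a/(a+q)},\qquad v\ge0. \tag{1}$$

### 2.1 Kernel Stick-Breaking Mixtures with a Moment Bound

The weights are those of Dunson and Park (2008):
$$p_j(x)=V_jK(x,\Gamma_j)\prod_{l<j}\big(1-V_lK(x,\Gamma_l)\big),\qquad K(x,\Gamma)=e^{-\varphi\|x-\Gamma\|^2}.$$
The $V_j$ are i.i.d. Beta, the $\Gamma_j$ are uniform on $\mathcal X^+$, and $\varphi$ is Gamma. In each expert $\mu_1$ is normal and $\mu_2=-\mu_1\pi/(1-\pi)$. This is an instance of the infinite model in Section 2.2 of Pelenis (2012). We call the resulting prior on $(\theta,f)$ $\Pi_0$.

For $r\in(1,\infty)$ let
$$N_r(f)=\sup_{x\in\mathcal X}\Big(\int|\epsilon|^rf(\epsilon|x)\,d\epsilon\Big)^{1/r}.$$
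The proof of Lemma 4 shows that $N_r(f)<\infty$ almost surely. Fix $L_0>0$ with $\Pi_0(N_r\le L_0)>0$.

For $L\ge L_0$, the *fixed bound prior* $\Pi_L$ is $\Pi_0$ conditioned on $N_r(f)\le L$. For $r=2$ this imposes the restriction in Theorem 3 of Pelenis (2012). The *random bound prior* is the mixture of the $\Pi_L$ over a density on $[L_0,\infty)$ with tail $(a,c_0)$.

### 2.2 Logistic Stick-Breaking Mixtures with Light-Tailed Means

The component means are now parametrized as in Section 5.2 of Pelenis (2012):
$$(\mu_1,\mu_2)=\tilde\mu\,\frac{(1-\pi,\,-\pi)}{\sqrt{\pi^2+(1-\pi)^2}} .$$
The density of $\tilde\mu$ on $\mathbb R$ has tail $(a,c_0)$. A normal prior corresponds to $a=2$.

The weights are a logistic stick-breaking process, in the spirit of Chung and Dunson (2009) and Ren et al. (2011):
$$p_j(x)=\frac{e^{W_j(x)}}{\prod_{l\le j}(1+e^{W_l(x)})}.$$
The $W_j$ are i.i.d. centered Matérn Gaussian processes of regularity $\nu>d/a$. Their spectral density is proportional to $(1+\|s\|^2)^{-\nu-d/2}$.

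## 3 Limit Properties

We begin with moment bounds. Let $q=r/(r-1)$ and
$$Q(\theta)=\mathbb E|\Delta_\theta(x)|^q .$$

**Theorem 1.** *Let Assumption 1 hold.*

*(i) For every $\eta>0$ there is $L_\eta$ such that, under $\Pi_L$ with any fixed $L\ge L_\eta$, the posterior probability of $\{\theta:Q(\theta)>\min Q+\eta\}$ tends to zero in probability.*

*(ii) Under the random bound prior, with $\gamma=a/(a+q)$, every nonempty open $B\subset\Theta$ satisfies*
$$n^{-\gamma}\log Z_n(B)\ \longrightarrow\ -C_q\inf_{\theta\in B}Q(\theta)^\gamma\quad\text{in probability}.$$
*The posterior concentrates on $\arg\min Q$.*

*(iii) Under the random bound prior, for every bounded measurable $g$, the posterior distribution of $\iint g(y,x)\,p(y|x,\theta,f)\,dy\,dP_X(x)$ concentrates on the true value $\mathbb E\,g(y,x)$.*

The idea is that at level $L$ the restriction is met by outliers of total probability about $Q(\theta)/L^q$. None of them appears in the sample, which costs $nQ(\theta)/L^q$ in log likelihood. The hyperprior charges $c_0L^a$, and (1) balances the two costs. The proof shows that no error density does better and that the prior can build the outliers at negligible further cost.

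By part (iii) the posterior learns every bounded feature of the true distribution, while maintaining a conditional mean that the true distribution does not have. Part (ii) also governs Bayes factors. For $r=2$, the Bayes factor between two false regression functions favors the one with the smaller mean square approximation error, and its logarithm is of order $n^\gamma$ rather than $n$.

Without a bound the data say very little. Under $\Pi_0$, for every $\zeta>0$ and every nonempty open $B$, we have $Z_n(B)\ge e^{-n^\zeta}$ with probability tending to one. This is Lemma 5 with $L=n$.

One might expect efficient weighting to return when the misspecification is small. With a random variance bound it does not, at any polynomial scale above $n^{-1/2}$.

**Theorem 2.** *Use the random bound prior with $r=2$. Let $h(x,\theta)=b(x)'\theta$ satisfy Assumption 1, with $\mathbb E[bb']$ nonsingular. Suppose that at sample size $n$*
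$$y=b(x)'\theta_0+n^{-\beta}D(x)+u,\qquad 0<\beta<1/2 .$$
*Here $\theta_0$ is interior to $\Theta$, $D$ is infinitely differentiable on $\mathcal X^+$, and $u$ has a fixed mean zero conditional density satisfying Assumption 1.1. Then the posterior of $n^\beta(\theta-\theta_0)$ concentrates on*
$$t^*=\mathbb E[bb']^{-1}\mathbb E[bD].$$

For generalized least squares the corresponding limit has weights $1/\mathrm{Var}(u|x)$ in both expectations.

We turn to the prior of Section 2.2. There each outlier is paid for separately, so the cheapest arrangement uses one expert for each sign of $\Delta_\theta$. The visible components of these two experts must fit under the true density.

Call $\theta$ *moderate* if there are $\delta,s_0,C>0$ and $\vartheta<1$ such that, with $\phi_\pm=\phi(\cdot;\pm\delta,s_0^2)$, for all $\epsilon\in\mathbb R$ and $x\in\mathcal X$,
$$\Delta_\theta^+(x)\phi_+(\epsilon)+\Delta_\theta^-(x)\phi_-(\epsilon)\le\vartheta\delta f_0(h(x,\theta)+\epsilon|x),\qquad \phi_+(\epsilon)+\phi_-(\epsilon)\le Cf_0(h(x,\theta)+\epsilon|x). \tag{2}$$

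If $f_0(\cdot|x)$ is normal with variance $\sigma^2$, then $\sup_{\mathcal X}|\Delta_\theta|\le2\sigma/3$ suffices. To see this, take $\delta=\sigma$ and $s_0=0.8\sigma$, and put $v=|\Delta_\theta|/\sigma$. The first inequality reduces to $1.25\,v\,e^{(1-v)^2/0.72}\le\vartheta$. The left side increases in $v$ and is below $0.98$ at $v=2/3$. The second inequality holds because $s_0<\sigma$.

**Theorem 3.** *Let Assumption 1 hold and use the prior of Section 2.2. Put $\gamma=a/(a+1)$ and*
$$I(\theta)=C_1\big\{(\mathbb E\Delta_\theta^+)^\gamma+(\mathbb E\Delta_\theta^-)^\gamma\big\}.$$
*For every Borel set $B$,*
$$n^{-\gamma}\log Z_n(B)\le-\inf_BI+o_P(1).$$
*For every open $B$ and every moderate $\theta\in B$,*
$$n^{-\gamma}\log Z_n(B)\ge-I(\theta)-o_P(1).$$
*If some minimizer of $I$ is moderate, the posterior concentrates on $\arg\min I$ and the conclusion of Theorem 1(iii) holds.*

Let $\theta^*$ minimize $I$, and write $A_\pm=\mathbb E\Delta^\pm_{\theta^*}$. If one of $A_\pm$ is zero, the fitted curve is an envelope of $m$. Otherwise, by concavity of $v^\gamma$, the point $\theta^*$ also minimizes
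$$A_+^{\gamma-1}\,\mathbb E\Delta_\theta^++A_-^{\gamma-1}\,\mathbb E\Delta_\theta^- .$$
It is then a quantile regression of $m(x)$ on the model, at a quantile level that depends on the prior and on $m$.

The lower bound in Theorem 3 uses the ability of a single weight $p_j$ to follow an arbitrary smooth function. We have not determined the limit for kernel weights combined with light-tailed means, or when no minimizer is moderate.

The last result allows an endogenous regressor $w$ with values in a finite set. The restriction is now $\mathbb E[y-h(w,x,\theta)|x]=0$. We model $(\epsilon,w)$ given $x$ by the mixture of Section 2.1. Each normal component is multiplied by its own probability vector for $w$, drawn from a Dirichlet distribution.

**Theorem 4.** *Suppose that Assumption 1 holds for $f_0(y,w|x)$ and $h(w,x,\theta)$ at each value of $w$. Then Theorem 1 holds with $\Delta_\theta(x)=\mathbb E[y-h(w,x,\theta)|x]$.*

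Take $r=2$, a binary $w$ and $h=\theta_1+\theta_2w$. Suppose that $e(x)=P(w=1|x)$ is not $P_X$-almost surely constant and that $\Theta$ is large enough. The limiting slope under the random bound prior is
$$\frac{\mathrm{Cov}(y,e(x))}{\mathrm{Cov}(w,e(x))},$$
which is the two stage least squares estimand. Under the conditions of Imbens and Angrist (1994) it is a convex average of local average treatment effects. Limited information maximum likelihood can lose that interpretation (Kolesár (2013)).

## 4 Examples

In both examples $y=m(x)+u$, where $u$ is standard normal and independent of $x$.

**Opposite slopes.** Let $x$ take the values $0,\ 1/2,\ 1$ with probabilities $0.40,\ 0.45,\ 0.15$. Let
$$m(x)=(10x^2-7x)/8,\qquad h(x,\theta)=\theta_1+\theta_2x,\qquad \Theta=[-1,1]^2 .$$
By Theorem 1, under a random variance bound the posterior concentrates on the least squares line, whose slope is $3/13$.

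Now use the prior of Section 2.2. Every $\theta$ satisfies
$$\Delta_\theta(0)-2\Delta_\theta(1/2)+\Delta_\theta(1)=5/8 .$$
Hence $\mathbb E|\Delta_\theta|\ge0.15\cdot5/8$, with equality only when $\Delta_\theta(0)=\Delta_\theta(1/2)=0$, that is, at $\theta^*=(0,-1/4)$.

We also have $I(\theta)\ge C_1(\mathbb E|\Delta_\theta|)^\gamma$, with equality at $\theta^*$. So $\theta^*$ is the unique minimizer of $I$. It is moderate because $\sup_{\mathcal X}|\Delta_{\theta^*}|=5/8$. By Theorem 3 the posterior slope converges to $-1/4$, for every $a$.

**A transition in the tail exponent.** Let $x$ be uniform on $[0,1]$, and let
$$m(x)=(2x-1)/3,\qquad h(x,\theta)=\theta,\qquad \Theta=[-1,1].$$
Every random moment bound gives the limit $0$, by symmetry.

For the prior of Section 2.2, write $\theta=t/3$. On $|t|\le1$ every point is moderate, and $I$ is proportional to $(1-t)^{2\gamma}+(1+t)^{2\gamma}$. Outside this interval $I$ increases with $|t|$.

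If $a>1$, the criterion is strictly convex on $[-1,1]$ and the limit is $0$. If $a<1$, it is strictly concave there. The posterior then concentrates on $\{-1/3,\,1/3\}$, the two extreme values of the regression function.

## 5 Appendix

Throughout, $C$ and $c$ are positive constants that do not depend on $n$, and $T=(\log n)^2$. We write $\epsilon_i=y_i-h(x_i,\theta)$, and "w.p.a.1" means with probability approaching one.

By Assumption 1, w.p.a.1 we have $\max_i|y_i|\le T/2$, and then $\max_i|\epsilon_i|\le T$ for all $\theta$. We apply the uniform law of large numbers only to families that are continuous in $\theta$ and bounded by $C(1+y^2)$.

### 5.1 Auxiliary Results

The upper bounds rest on one inequality. Let $\psi(x,y)\ge0$ and $U\ge0$ depend on the parameters, and suppose that $\int\psi\,p\,dy\le1$ for all $x$ whenever $U>0$. By Fubini's theorem and Markov's inequality, with probability at least $1-1/n$,
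$$\int\Lambda_n\prod_{i=1}^n\psi(x_i,y_i)\;U\,d\Pi\ \le\ n\int U\,d\Pi. \tag{3}$$

**Lemma 1.** *For every $\eta>0$ there are $L_1$ and functions $\psi_{\theta,L}>0$ such that $\int\psi_{\theta,L}\,p\,dy\le1$ whenever $N_r(f)\le L$. Moreover, w.p.a.1, for all $\theta$ and all $L\ge L_1$,*
$$\sum_i\log\psi_{\theta,L}(x_i,y_i)\ge nL^{-q}(Q(\theta)-\eta)^+ .$$

*Proof.* Put $c_r=(q-1)q^{-r}$ and $r'=\min(r,2)$. Young's inequality gives $|u|\le1+c_r|u|^r$. So for $\eta_0>0$ the function
$$e(u)=1+u+(1+\eta_0)c_r|u|^r$$
is bounded away from zero, and $\log e(u)\ge u-C|u|^{r'}$.

With $\Delta=\Delta_\theta(x)$ and $\epsilon=y-h(x,\theta)$, let
$$\lambda=qL^{-q}\,\mathrm{sgn}(\Delta)|\Delta|^{q-1},\qquad \psi_{\theta,L}=e(\lambda\epsilon)\exp\{-(1+\eta_0)(q-1)|\Delta|^qL^{-q}\}.$$
Since $c_r|\lambda|^rL^r=(q-1)|\Delta|^qL^{-q}$, the mean and moment restrictions give $\int\psi_{\theta,L}\,p\,dy\le1$. Furthermore, with $\Delta_i=\Delta_\theta(x_i)$,
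$$\sum_i\log\psi_{\theta,L}\ge L^{-q}\sum_i\Big\{q\,\mathrm{sgn}(\Delta_i)|\Delta_i|^{q-1}\epsilon_i-(1+\eta_0)(q-1)|\Delta_i|^q\Big\}-CL^{-qr'}\sum_i|\Delta_i|^{(q-1)r'}|\epsilon_i|^{r'}. \tag{4}$$

The term in braces has expectation $(1-\eta_0(q-1))Q(\theta)$. Choose $\eta_0$ small and then $L_1$ large, using $r'>1$. The uniform law of large numbers gives the lower bound $nL^{-q}(Q(\theta)-\eta)$. Where $Q(\theta)\le\eta$, replace $\psi_{\theta,L}$ by $1$. $\square$

For the lower bounds, fix $\kappa\in(0,1)$ and put $\tau=n^{-\kappa}$. "Polylog" denotes a quantity bounded by a fixed power of $\log n$.

A family of positive functions $F$, depending on $n$, is *tame* if $\log F$ and each of its partial derivatives are polylog, uniformly over the family and the domain. Products, quotients and sums of polynomially many tame functions are tame. So is $\log(1+F)$, because $u\mapsto\log\log(1+e^u)$ has bounded derivatives of all positive orders.

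**Lemma 2.** *Let $\Psi(z)=z$ or $\Psi(z)=-\log(1-z)$, and let $k$ be the $N(0,I/2)$ density on $\mathbb R^{d'}$. Let $\Omega$ be a box with polylog side lengths, and let $\Omega^+$ be $\Omega$ enlarged by one in each direction. Suppose that $F$ is tame and polylog on $\Omega^+$. Then there is a tame function $\bar F=F(1+o(1))$ such that, uniformly in $u\in\Omega$,*
$$\sum_{z}\Psi\Big(\tau^{d'}\bar F(z)\,k\big((u-z)/\tau\big)\Big)=F(u)\big(1+O(n^{-4})\big).$$
*The sum runs over the points of the lattice $\tau^2(\mathbb Z+\frac12)^{d'}$ in $\Omega^+$. If $F$ is jointly tame in further variables, so is $\bar F$.*

*Proof.* Let $H$ be any tame polylog function, and consider the sum with $H$ in place of $\bar F$. Substitute $z=u+\tau v$. The sum becomes a Riemann sum, with mesh $\tau$, of
$$G(v)=\tau^{-d'}\Psi\big(\tau^{d'}H(u+\tau v)k(v)\big).$$
Multiply $G$ by a smooth cutoff that equals one for $\|\tau v\|\le1/2$ and vanishes for $\|\tau v\|\ge1$. This changes the sum by $O(e^{-1/(5\tau^2)})$, which is negligible relative to $n^{-4}H(u)$.

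By tameness, $H(u+\tau v)\le H(u)e^{\|v\|}$ for large $n$. Each derivative of the cut function is therefore bounded by $CH(u)e^{-\|v\|^2/2}$. By Poisson summation, the Riemann sum differs from the integral by $O(\tau^JH(u))$ for every fixed $J$.

Taylor expansion of $\Psi$ and of $H(u+\tau v)$ shows that the integral equals
$$H(u)+\sum_{j=1}^J\tau^jP_j(H)(u)+O\big(\tau^{J+1}\,\mathrm{polylog}\cdot H(u)\big).$$
Each $P_j(H)$ is a fixed polynomial in $H$ and its derivatives, with no constant term.

The leading term is the identity. We can therefore choose polynomials $\tilde P_j$ of the same kind, recursively, so that substituting
$$H=\bar F:=F+\sum_{j=1}^J\tau^j\tilde P_j(F)$$
cancels the coefficients of $\tau,\dots,\tau^J$. Since $F$ is tame and polylog, $\tilde P_j(F)$ and all its derivatives are at most $\mathrm{polylog}\cdot F$. So $\bar F=F(1+o(1))$, and $\bar F$ is tame, including in any further variables. Take $J>4/\kappa$. $\square$

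In the next lemma $x$ ranges over either $\mathcal X$ or $\mathcal X^+$.

**Lemma 3.** *Let $g(\epsilon|x)>0$ satisfy the bounds in Assumption 1.1; it need not integrate to one. Take a fixed number, possibly zero, of "distant" points $z$ with $c\le|z|\le n^C$ and tame weights $\omega_z(x)$. Put $O_\pm=\sum_{\pm z>0}\omega_z|z|$. Suppose that $O_\pm\le C$ and*
$$\int\epsilon g\,d\epsilon+O_+-O_-=0,\qquad\min(O_+,O_-)\le c_g,$$
*where $c_g>0$ is a small constant depending only on the bounds for $g$.*

*Then there are $R\le n^{5\kappa}$ experts $\xi_l$ and tame weights $v_l(x)$ with the following properties.*

1. *Each expert has $\sigma_1=\sigma_2=\tau/\sqrt2$, $|\mu_1|\le T+1$ and $n^{-C}\le\pi\le1-n^{-C}$.*
2. *The mixture $\sum_lv_lf_2(\cdot;\xi_l)$ gives weight $\omega_z$ to a normal component at each distant point $z$.*
3. *Its other components have means in $[-T-1,T+1]$, total mass $\int g+O(n^{-3})$ and bounded $r$-th moment. They sum to $g(1+O(n^{-3}))$ on $|\epsilon|\le T$.*

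*Proof.* Apply Lemma 2 with $\Psi(z)=z$ to $g(\cdot|x)$ on $[-T,T]$. This gives nonzero lattice points $z_i$ and tame weights $\omega_i(x)\le2\tau^2g(z_i|x)$ with
$$\sum_i\omega_i\phi(\epsilon;z_i,\tau^2/2)=g(\epsilon|x)(1+O(n^{-4})),\qquad|\epsilon|\le T.$$
By the exponential tail bound, this mixture has bounded $r$-th moment. Its mass and first moment differ from those of $g$ by $O(n^{-3})$.

Let $S_\pm$ be the sum of $\omega_i|z_i|$ over the lattice points of sign $\pm$. Both are bounded above and away from zero, and
$$S_--O_+=S_+-O_-+O(n^{-3}).$$
For $c_g$ small, $S_--O_+$ is therefore bounded away from zero, and so it is tame.

Now let $i$ range over all positive points and $j$ over all negative points, lattice or distant. For each pair that is not doubly distant, form the expert with means $z_i$ and $z_j$, listing a lattice point first. Give it the weight $\omega_i\omega_j(|z_i|+|z_j|)c_{ij}$, where
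$$c_{ij}=\begin{cases}1/S_-&\text{if }i\text{ is distant},\\ 1/S_+&\text{if }j\text{ is distant},\\ (S_--O_+)/(S_+S_-)&\text{otherwise.}\end{cases}$$
This expert contributes $\omega_i\omega_j|z_j|c_{ij}$ to $z_i$ and $\omega_i\omega_j|z_i|c_{ij}$ to $z_j$.

Summing over partners, every distant point and every negative lattice point recovers its weight exactly. A positive lattice point receives
$$\omega_i(O_-+S_--O_+)/S_+=\omega_i(1+O(n^{-3})).$$
There are $O(T^2\tau^{-4})$ pairs. $\square$

**Lemma 4.** *Take $R\le n^{5\kappa}$ experts as in part 1 of Lemma 3, with tame weights $v_l$ on $\mathcal X^+$ that sum to one. For every sufficiently large fixed $A$ and all large $n$, the following event has $\Pi_0$-probability at least $\exp(-n^{(2d+9)\kappa})$. The first sticks form $R$ consecutive groups, and:*

1. *every stick in group $l$ carries an expert with $(\pi,\mu_1,\sigma_1,\sigma_2)$ within $n^{-A}$ of that of $\xi_l$;*
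2. *group $l$ has total weight $v_l(x)(1+O(n^{-3}))$ on $\mathcal X$;*
3. *all later sticks together contribute at most one to $\int|\epsilon|^rf(\epsilon|x)\,d\epsilon$, for every $x\in\mathcal X$.*

*Proof.* For $l<R$ put$$\lambda_l=\log\Big(1+v_l\big/\textstyle\sum_{j>l}v_j\Big).$$
These functions are tame, and $\sum_l\lambda_l=-\log v_R$ is polylog. Also $v_l=(1-e^{-\lambda_l})\exp(-\sum_{j<l}\lambda_j)$.

Take $\varphi=\tau^{-2}$. Apply Lemma 2 to $F=\lambda_l$ with $\Psi(z)=-\log(1-z)$. Let group $l$ have one stick for each lattice point $z\in\mathcal X^+$, with $\Gamma=z$ and $V=\tau^d\bar F(z)k(0)$. Over this group,
$$\prod(1-VK)=\exp\{-\lambda_l(1+O(n^{-4}))\}.$$
Let group $R$ consist of $\lceil n^{3\kappa}\rceil$ passes through the lattice with $V=1/2$. Each pass multiplies the unbroken length at any $x$ by at most $2/3$. This configuration satisfies part 2.

Part 2 survives relative changes of size $n^{-A}$ in $\varphi$ and the $V_j$, and absolute changes of that size in the $\Gamma_j$. Every prescribed $V_j$ is at least $e^{-\mathrm{polylog}}$. So each stick, together with its expert, falls in the required range with probability at least $\exp(-n^{3\kappa})$, and the same holds for $\varphi$. There are $O(n^{(2d+5)\kappa})$ such sticks. Call their number $N$.

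For part 3, let $m_j$ be the $r$-th absolute moment of the expert on stick $j$. Beta and Gamma variables have finite negative moments of small order, so $\mathbb Em_j^s<\infty$ for some $s\in(0,1]$. Since $K\ge e^{-4d\varphi}$, the later sticks contribute at most $(2/3)^{n^{3\kappa}}Y$, where
$$Y=\sum_{j>N}m_j\prod_{N<l<j}(1-V_le^{-4d\varphi}).$$
Subadditivity of $u^s$ and independence give $\mathbb E[Y^s|\varphi]\le Ce^{4d\varphi}$. In particular $N_r(f)$ is almost surely finite. Given the first $N$ sticks and $\varphi\approx n^{2\kappa}$, we have $Y\le e^{Cn^{2\kappa}}$ with probability at least $1/2$. This implies part 3. $\square$

**Lemma 5.** *Suppose that $\Delta_\theta=sD$, where $D$ is a fixed smooth function on $\mathcal X^+$ and $1/n\le s\le1$. The point $\theta$ and the density $f_0$ may vary with $n$, provided that $f_0(h(x,\theta)+\cdot\,|x)$ satisfies Assumption 1.1 with fixed constants.*

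*For every $\eta>0$ there is $L_1$ with the following property. For every $\zeta>0$, all large $n$ and all $L\in[L_1,n]$, the prior $\Pi_0$ gives probability at least $e^{-n^\zeta}$ to a set of pairs $(\theta',f)$ on which $\|\theta'-\theta\|\le n^{-2}$, $N_r(f)\le L$, and*
$$p(y|x,\theta',f)\ge\frac{(1-n^{-2})\,f_0(y|x)}{1+(s/L)^q(|D(x)|^q+\eta)}\qquad\text{for }x\in\mathcal X,\ |y|\le T/2. \tag{5}$$

*Proof.* For small $\eta_0>0$ put $G=(D^2+\eta_0^2)^{1/2}$ and $G_\pm=(G\pm D)/2$. Then $G_+-G_-=D$ and $\min(G_+,G_-)\le\eta_0/2$.

The function $G^{1-q}$ is smooth and takes values in a compact subset of $(0,\infty)$. Choose finitely many constants $t_j>0$ and smooth strictly positive functions $\chi_j(x)$ that sum to one. Let the $\chi_j(x)$ put almost all their weight on values $t_j$ slightly below $G(x)^{1-q}$. Since $(q-1)(r-1)=1$, we can arrange that, for some $\eta_1>0$,
$$G\sum_j\chi_jt_j^{r-1}\le1-\eta_1,\qquad G\sum_j\chi_j/t_j\le|D|^q+\eta .$$

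Let $M=L^qs^{1-q}$. Place distant points at $\mp t_jM$ with weights $sG_\pm\chi_j/(t_jM)$. Their first moment is $-sD$, and their total mass is at most $(s/L)^q(|D|^q+\eta)$. The $r$-th moment of the normal components at these points is at most
$$(1-\eta_1)L^r(1+CL^{-q})^r .$$

Apply Lemma 3 to these points and to $g=f_0(h(x,\theta)+\cdot\,|x)$. Normalize the weights, and apply Lemma 4 with $(2d+9)\kappa<\zeta$. Also restrict $\theta'$ to within $n^{-A}$ of $\theta$, which has prior probability at least $n^{-C}$.

For large $A$, the allowed changes in $\theta'$ and in the experts alter the lattice components by a relative amount $O(n^{-3})$ on $|\epsilon|\le T$. They alter the $r$-th moments by a relative amount $o(1)$. This gives (5), and also
$$N_r(f)^r\le C+(1+o(1))(1-\eta_1)L^r(1+CL^{-q})^r .$$
The right side is at most $L^r$ once $L\ge L_1$ and $n$ is large. $\square$

### 5.2 Proofs

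*Proof.* (Theorem 1)

Apply Lemma 5 with $s=1$. By (5) and the law of large numbers, w.p.a.1, on the set in that lemma,
$$\Lambda_n\ge\tfrac12\exp\{-nL^{-q}(Q(\theta)+2\eta)\}. \tag{6}$$
This set lies in $\{N_r\le L\}$. So its probability under $\Pi_{L'}$, for any $L'\ge L$, is at least its probability under $\Pi_0$.

(i) Use Lemma 1 and (3) with $U=1$. For fixed large $L$, w.p.a.1,
$$Z_n(\{Q>\min Q+4\eta\})\le n\exp\{-nL^{-q}(\min Q+3\eta)\}.$$
Applying (6) at a minimizer of $Q$ gives
$$Z_n(\Theta)\ge\tfrac12\exp\{-nL^{-q}(\min Q+2\eta)-n^{1/2}\}.$$
The ratio tends to zero, and $\eta$ is arbitrary.

(ii) Use (3) with $\psi_{\theta,L\vee L_1}$ and $U=\exp\{(1-\eta)c_0L^a\}$, which has finite prior mean. By Lemma 1 and (1), w.p.a.1, for every Borel set $B$,
$$Z_n(B)\le Cn\sup_{\theta\in B,\ L\ge L_1}\exp\{-nL^{-q}(Q(\theta)-\eta)^+-(1-\eta)c_0L^a\}.$$
Hence
$$Z_n(B)\le Cn\exp\Big\{-(1-\eta)C_qn^\gamma\inf_B\big((Q-\eta)^+\big)^\gamma\Big\}.$$

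For the lower bound, let $B$ be open and fix $\theta\in B$. Take $L=\ell n^{1/(a+q)}$ with $\ell>0$ fixed. The hyperprior gives $[L,L+1]$ probability $\exp\{-(1+o(1))c_0L^a\}$. Choosing $\zeta<\gamma$ in Lemma 5 and using (6),
$$n^{-\gamma}\log Z_n(B)\ge-\ell^{-q}(Q(\theta)+2\eta)-c_0\ell^a-o_P(1).$$
Optimize over $\ell$ and $\theta$, and let $\eta\to0$. This proves the limit. Concentration follows because $Q$ is continuous and $\Theta$ is compact.

(iii) This is the argument of Schwartz (1965). Consider the parameters at which the fitted expectation of $g$ differs from the true one by more than a fixed amount. By Hoeffding's inequality, the sample mean of $g$ gives a test against this set with both error probabilities at most $Ce^{-cn}$. So the integral of $\Lambda_n$ over the set is at most $e^{-cn/2}$ w.p.a.1. By (ii), $Z_n(\Theta)\ge e^{-O_P(n^\gamma)}$, and $\gamma<1$. $\square$

*Proof.* (Theorem 2)

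Put $s=n^{-\beta}$, $t=(\theta-\theta_0)/s$ and $v(t)=\mathbb E(D-b't)^2$. Then $\Delta_\theta=s(D-b't)$ and $\epsilon_i=u_i+\Delta_\theta(x_i)$. Let $B$ be the set of $\theta$ with $\|t-t^*\|\ge\delta$, for a fixed $\delta>0$. On $B$ we have $v(t)\ge v(t^*)+2c$ for some $c>0$, and $1+\|t\|^2\le Cv(t)$.

Use the functions $\psi_{\theta,L}$ as first defined in the proof of Lemma 1. For $r=q=2$, inequality (4) reads
$$\sum_i\log\psi_{\theta,L}\ge L^{-2}\sum_i\{(1-\eta_0)\Delta_i^2+2\Delta_iu_i\}-CL^{-4}\sum_i\Delta_i^2\epsilon_i^2 .$$
Uniformly over $\Theta$, the three sums satisfy
$$\sum_i\Delta_i^2=ns^2\{v(t)+o_P(1)(1+\|t\|^2)\},\qquad \sum_i\Delta_iu_i=O_P(s\sqrt n)(1+\|t\|),$$
and, w.p.a.1,
$$\sum_i\Delta_i^2\epsilon_i^2\le Cns^2(1+\|t\|^2).$$

Since $s\sqrt n\to\infty$, we can choose $\eta_0$ and $L_1$ so that w.p.a.1, for all $\theta\in B$ and $L\ge L_1$,
$$\sum_i\log\psi_{\theta,L}\ge L^{-2}ns^2(v(t^*)+c).$$
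As in the proof of Theorem 1(ii), with $\gamma=a/(a+2)$,
$$\log Z_n(B)\le-(1-\eta)C_2(ns^2)^\gamma(v(t^*)+c)^\gamma+O(\log n).$$

Now apply Lemma 5 at $\theta_0+st^*$, with the smooth function $D-b't^*$. Take $L=\ell(ns^2)^{1/(a+2)}$ for the optimal $\ell$, and take $\zeta<(1-2\beta)\gamma$. This gives, w.p.a.1,
$$\log Z_n(\Theta)\ge-(1+o(1))C_2(ns^2)^\gamma(v(t^*)+2\eta)^\gamma .$$
For small $\eta$, the ratio $Z_n(B)/Z_n(\Theta)$ tends to zero. $\square$

*Proof.* (Theorem 3)

*Upper bound.* We start with a property of normal distributions. Let $\epsilon\sim N(\mu,\sigma^2)$ with $\mu\ge0$, and let $E=\{|\epsilon|>T\}$. Then
$$0\le\mathbb E[\epsilon;E]\le(\mu+2T)P(E). \tag{7}$$
The first inequality holds because the density at each $u>0$ is at least the density at $-u$. For the second, there are two cases.

- If $\mu\le T$, the set $\{\epsilon<-T\}\cup\{\epsilon>T+2\mu\}$ is symmetric about $\mu$. So $\mathbb E[\epsilon-\mu;E]=\mathbb E[\epsilon-\mu;\,T<\epsilon\le T+2\mu]\le2TP(E)$.
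- If $\mu>T$, then $P(E)\ge1/2$. Also $\mathbb E[\epsilon-\mu;E]=\mathbb E[\mu-\epsilon;E^c]\le2T\sup_uu\,\phi(u;0,\sigma^2)\le T/2$.

Put $\psi_\lambda(\epsilon)=(1+\lambda\epsilon)\mathbf 1\{|\epsilon|\le T\}$. By (7) and its mirror image, for any $\mu$ and $\sigma$,
$$\int\psi_\lambda(\epsilon)\,\phi(\epsilon;\mu,\sigma^2)\,d\epsilon\le1+\lambda\mu\qquad\text{if }\lambda\mu\ge0\ \text{ or }\ |\lambda|(|\mu|+2T)\le1. \tag{8}$$

Among the first $n$ experts, consider those that have at least one mean in $(-T,T)$. Let $M_+-2T$ be the maximum of $T$ and their positive means. Let $M_--2T$ be the maximum of $T$ and the absolute values of their negative means.

For $-1/M_+\le\lambda\le1/M_-$ we have $0\le\psi_\lambda\le4/3$, and each of the first $n$ experts satisfies $\int\psi_\lambda f_2\le1$. For the experts just considered, this follows from (8) and the zero mean. For the others, each component gives $[-T,T]$ probability at most $1/2$.

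If both $M_+$ and $M_-$ exceed $3T$, they are attained by different experts. Also $|\tilde\mu_j|$ dominates both means of expert $j$. Summing over the possible indices, for every $\eta\in(0,1)$,
$$\int\exp\{(1-\eta)c_0(M_+^a+M_-^a)\}\,d\Pi\le Cn^2e^{CT^a}. \tag{9}$$

Choose $C$ with $P(\|W_j\|_\infty\le C)\ge1/2$. Each such stick takes at least a fixed fraction of the remaining length at every $x$. By Hoeffding's inequality, outside a set of prior probability $e^{-cn}$, the experts beyond the first $n$ have total weight at most $e^{-cn}$ at every $x$. By (3) with $\psi=1$, the exceptional set contributes at most $ne^{-cn}$ to $Z_n(B)$ w.p.a.1. Off that set, $\int\psi_\lambda f\le1+e^{-cn}$.

Let $\chi_\pm(x)=\min(1,4\Delta_\theta^\pm(x)/\eta)$, except that $\chi_\pm=0$ when $\mathbb E\Delta_\theta^\pm\le\eta$. Take
$$\lambda(x)=\chi_+(x)/M_--\chi_-(x)/M_+ .$$
When all $|\epsilon_i|\le T$, we have $\log\psi_\lambda\ge\lambda\epsilon_i-|\lambda|\epsilon_i^2/(3T)$. The uniform law of large numbers then gives, w.p.a.1, for all parameter values,
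$$\sum_i\log\psi_{\lambda(x_i)}(\epsilon_i)\ge\frac{n(\mathbb E\Delta_\theta^+-\eta)^+}{M_-}+\frac{n(\mathbb E\Delta_\theta^--\eta)^+}{M_+}.$$

Apply (3) with $\psi=\psi_\lambda/(1+e^{-cn})$. Take $U$ to be the integrand in (9), set to zero on the exceptional set. Use (1) with $q=1$, separately for $M_+$ and $M_-$. Since $T^a=o(n^\gamma)$, letting $\eta\to0$ proves the upper bound.

*Lower bound.* Let $\theta\in B$ be moderate, and write $\Delta=\Delta_\theta$. For small $\eta>0$ put
$$\alpha_\pm=\frac{(\Delta^2+\eta^2)^{1/2}\pm\Delta}{2\delta},\qquad g(\epsilon|x)=f_0(h(x,\theta)+\epsilon|x)-\alpha_+\phi_+(\epsilon)-\alpha_-\phi_-(\epsilon).$$
Then $\delta\alpha_\pm\le\Delta^\pm+\eta/2$. By (2), $g$ is at least a fixed positive multiple of $f_0(h(x,\theta)+\epsilon|x)$. The second part of (2) then shows that $g$ satisfies the bounds of Assumption 1.1 on $\mathcal X$. Its first moment is $\Delta-\delta(\alpha_+-\alpha_-)=0$. Apply Lemma 3 to $g$, with no distant points.

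Fix $\ell_+,\ell_->0$ and put $M=n^{1/(a+1)}$. Add two experts, one for each sign. The expert for sign $\pm$ has first component $\phi_\pm$ and a unit variance second component at $\mp\ell_\pm M$. Give it the weight $\alpha_\pm(1+\delta/(\ell_\pm M))$. Its first component then has mass $\alpha_\pm$.

The two second components have total mass
$$w(x)=\frac{\delta\alpha_+(x)}{\ell_+M}+\frac{\delta\alpha_-(x)}{\ell_-M}.$$
After normalization we have $R\le n^{5\kappa}+2$ experts with tame weights $v_l$. On $|\epsilon|\le T$ their mixture is at least
$$(1-O(n^{-3}))\,\frac{f_0(h(x,\theta)+\epsilon|x)}{1+w(x)} .$$

Put
$$W_l^*=\log\Big(v_l\big/\textstyle\sum_{j>l}v_j\Big)\quad(l<R),\qquad W_R^*=3\log n,\qquad \rho_n=n^{\gamma-1-\kappa}/R .$$
If $\|W_l-W_l^*\|_\infty\le\rho_n$ for all $l\le R$, then $p_l\ge v_l\exp(-2n^{\gamma-1-\kappa})$.

We use two facts about the Matérn process on $\mathcal X$ (van der Vaart and van Zanten (2011)). Its reproducing kernel Hilbert space is the Sobolev space of order $\nu+d/2$, and $-\log P(\|W\|_\infty\le\rho)\le C\rho^{-d/\nu}$ for small $\rho$. By tameness the $W_l^*$ have polylog Sobolev norms. By the Cameron–Martin inequality, the event above has probability at least
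$$\exp\{-R(\mathrm{polylog}+C\rho_n^{-d/\nu})\}.$$
Since $\nu>d/a$ means $(1-\gamma)d/\nu<\gamma$, this is $e^{-o(n^\gamma)}$ for small $\kappa$.

Finally, require $\theta'$ and the parameters $(\pi,\tilde\mu,\sigma_1,\sigma_2)$ of the first $R$ experts to lie within $n^{-A}$ of their targets, for a large $A$. The experts from Lemma 3 have $|\tilde\mu|\le2T+2$. Together with $\theta'$ they cost a factor $e^{-o(n^\gamma)}$ when $\kappa$ is small. The two added experts have $|\tilde\mu|=(1+o(1))\ell_\pm M$, and they cost
$$\exp\{-(1+o(1))c_0(\ell_+^a+\ell_-^a)n^\gamma\}.$$

On the resulting set, w.p.a.1, $\log\Lambda_n\ge-\sum_iw(x_i)-o(n^\gamma)$. Since $n/M=n^\gamma$,
$$n^{-\gamma}\log Z_n(B)\ge-\sum_\pm\Big\{\frac{\mathbb E\Delta^\pm+\eta}{\ell_\pm}+c_0\ell_\pm^a\Big\}-o_P(1).$$
Optimize over $\ell_\pm$ and let $\eta\to0$. The last assertion of the theorem follows from the two bounds, the continuity of $I$, and the proof of Theorem 1(iii). $\square$

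*Proof.* (Theorem 4)

For fixed $w$ and $x$ the map $y\mapsto\epsilon$ is a translation. So (3) holds with the joint densities of $(y,w)$. Lemma 1 uses only the conditional law of $\epsilon$ given $x$ under the model and the identity $\mathbb E[\epsilon|x]=\Delta_\theta(x)$ under the truth. It therefore holds unchanged.

In Lemma 3, apply the lattice approximation separately to each function
$$g_w(\epsilon|x)=f_0(h(w,x,\theta)+\epsilon,\,w\,|\,x),$$
and label the resulting points by $w$. Give the distant points an arbitrary label. The total first moment of the $g_w$ is $\Delta_\theta$. The pairing uses only locations and weights, so it applies to the pooled points.

In Lemma 4, require in addition that each normal component give probability at least $1-n^{-A}$ to its label. This costs a factor $n^{-C}$ per stick, which does not affect the bound. Lemma 5 then holds with $f_0(y,w|x)$ in place of $f_0(y|x)$, and the proof of Theorem 1 applies. $\square$
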